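# When does linear Q-learning converge on every MDP? A frequency criterion and the logarithmic cost of the max-operator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the longest effective horizon $1/(1-\gamma)$ at which a feature matrix $\Phi$ and a sampling distribution $D$ guarantee convergence on every Markov decision process (MDP), allowing disjoint copies of the features. Let $M$ be the largest infinity norm of the regularized projection $\Phi(\Phi^\top D\Phi+\eta I)^{-1}\Phi^\top D$ over *imaginary* $\eta$, and let $H=M/(M-1)$. For TD-learning the answer is exactly $H$. For linear Q-learning it lies between $cH/\log(eH)$ and $H$, where $c$ is a universal constant, and both orders are attained. For nearly orthogonal features with interference $\delta$, the sharp worst-case requirement is $1-\gamma\gtrsim\delta^2\log(1/\delta)$. In the same class, diagonal dominance, the joint spectral radius and every other contraction certificate require $1-\gamma\gtrsim\delta$.

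## 1 Introduction

Tabular Q-learning converges whatever the transitions and rewards are (Watkins and Dayan, 1992). Linear function approximation can destroy this guarantee (Baird, 1995), and most subsequent theory looks for assumptions that restore it.

Lim and Lee (2025) proposed one assumption that covers both settings. They require the Jacobians of the mean update to have a strictly negatively row dominating diagonal (SNRDD), that is, $J_{jj}+\sum_{l\ne j}|J_{jl}|<0$ for all $j$. They compare this with an infinity-norm condition for approximate value iteration (AVI), and show by examples that either algorithm can solve the projected Bellman equation (PBE) while the other fails.

Their work leaves two natural questions. How much diagonal dominance does Q-learning actually need? What must be added to the AVI condition to obtain convergence of Q-learning? We answer both for guarantees that do not depend on the unknown model. The contributions are as follows.

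1. **A criterion for arbitrary features** (Theorem 3.2).
   - One number, computed from the features and the sampling distribution, gives the horizon of TD-learning exactly. It gives the horizon of Q-learning up to a logarithm.
   - No constant depends on the dimension, the numbers of states and actions, or the conditioning of the features.
2. **A convergence proof that does not use a contracting norm** (Proposition 4.1 and Theorem 5.1).
   - It tolerates interference of nearly $\sqrt{1-\gamma}$ between features.
   - It applies to MDPs whose mean dynamics are not nonexpansive in any norm.
3. **Necessity of the logarithm** (Theorem 5.1). We construct finite MDPs on which Q-learning oscillates at the horizon allowed by our bound, although AVI converges and TD-learning converges for every policy.

**Related Works:** Sufficient conditions for convergence under a fixed sampling distribution appear in Melo et al. (2008), Chen et al. (2022) and Lim and Lee (2025). The closest recent work is Lee and Lim (2026), whose joint spectral radius (JSR) condition allows any common contracting norm. They show by an example that the condition is not necessary. We obtain a general guarantee in a regime where it fails. These earlier conditions involve the transition kernel, so they can also certify individual MDPs beyond our worst-case horizon.

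Gordon (1995), Tsitsiklis and Van Roy (1996) and Wang (2026) obtain stability from approximation maps of small infinity norm. Wu et al. (2025) relate TD-learning and AVI through preconditioning. Meyn (2024) and Mehta and Meyn (2026) study parameter-dependent behavior policies, which we do not consider.

Several ideas come from other areas. The TD part of our theorem is a stability radius computation in the spirit of Hinrichsen and Pritchard (1986), and the passage to Q-learning is a problem of the type posed by Kalman (1957). Comparing a trajectory with its own time shifts underlies the multipliers of Zames and Falb (1968) and the analysis of averaged nonexpansive maps by Baillon and Bruck (1996). Bravo and Cominetti (2018) use couplings for this comparison. Hölder norms in time are standard in maximal regularity (Da Prato and Grisvard, 1975).

## 2 Preliminaries

### 2.1 Markov decision process

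Let $\mathcal Z$ be the set of state-action pairs of a finite MDP with discount factor $\gamma\in(0,1)$, transition kernel $P$, rewards $r(z,s')$ and expected rewards $R(z)$. The Bellman operator
$$(Tq)(z)=R(z)+\gamma\sum_{s'}P(s'\mid z)\max_a q(s',a)$$
is $\gamma$-Lipschitz in the infinity norm, which we write as $\|\cdot\|$. Action sets may depend on the state. Repeating actions and splitting their sampling weights gives a common action set without changing any result.

### 2.2 Linear function approximation

The matrix $\Phi$ has rows $\phi(z)^\top$, with $\phi(z)\in\mathbb R^p$, and full column rank. Let $d>0$ be a distribution on $\mathcal Z$, let $D=\operatorname{diag}(d)$, and let $\Sigma=\Phi^\top D\Phi$. Define
$$G(\theta)=\Sigma^{-1}\Phi^\top D\,T\Phi\theta,\qquad F(\theta)=\Sigma\,(G(\theta)-\theta).$$
The PBE is $F(\theta)=0$, and AVI is the iteration of $G$. Linear Q-learning draws independent samples $z_k\sim d$ and $s_k'\sim P(\cdot\mid z_k)$, and sets
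$$\theta_{k+1}=\theta_k+\alpha_k\phi(z_k)\Big(r(z_k,s_k')+\gamma\max_a\phi(s_k',a)^\top\theta_k-\phi(z_k)^\top\theta_k\Big).$$
The step-sizes $\alpha_k\in(0,1)$ satisfy $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. The associated ordinary differential equation (ODE) is $\dot\theta=F(\theta)$. TD-learning is the case of one action per state. It includes off-policy evaluation of any fixed policy, by taking $\mathcal Z$ as the state space.

An algorithm *converges* on a problem if the PBE has a unique solution and the iterates tend to it almost surely, for every initial point and all admissible step-sizes. In our counterexamples, the iterates have no limit with probability at least $1/2$.

### 2.3 Architectures and their horizons

The *architecture* $\mu$ is the law of $\phi(z)$ for $z\sim d$. Its $m$-fold copy is the law of $e_J\otimes\phi(z)$, where $J$ is independent and uniform on $\{1,\dots,m\}$. This amounts to using the same features in $m$ regions, with a separate weight vector in each. A *problem over $\mu$* is any finite MDP, with features and a sampling distribution, whose architecture is an $m$-fold copy of $\mu$ for some $m\ge1$.

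**Definition 2.1.** $H_{\rm Q}(\mu)$ is the supremum of all $h\ge1$ such that Q-learning converges on every problem over $\mu$ with $1/(1-\gamma)<h$. The horizons $H_{\rm TD}(\mu)$ and $H_{\rm AVI}(\mu)$ are defined in the same way.

Lower bounds on these horizons apply in particular to the original features. Upper bounds limit every condition on $\mu$ that is preserved under copying.

## 3 The regularized projection determines the horizon

For complex $\eta$ with $\operatorname{Re}\eta\ge0$, let
$$\Pi(\eta)=\Phi(\Sigma+\eta I)^{-1}\Phi^\top D.$$
The matrix $\Pi(0)$ is the projection used by AVI, and real $\eta>0$ gives the regularized PBE. Q-learning is governed by imaginary $\eta$.

**Definition 3.1.** The *gain* of $\mu$ is
$$M=\sup_{\omega\in\mathbb R}\|\Pi(i\omega)\|=\sup_{\omega\in\mathbb R}\ \max_{v\in\operatorname{supp}\mu}\ \mathbb E_{v'\sim\mu}\big|v^\top(\Sigma+i\omega I)^{-1}v'\big|.$$
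We set $H=M/(M-1)\in(1,\infty]$.

We have $M\ge\|\Pi(0)\|\ge1$. Since $\Pi$ is analytic and vanishes at infinity, the maximum principle gives $\|\Pi(\eta)\|\le M$ whenever $\operatorname{Re}\eta\ge0$. An $m$-fold copy has regularized projection $I_m\otimes\Pi(m\eta)$, so it has the same gain.

**Theorem 3.2.** There is a universal constant $c>0$ such that the following hold for every architecture.

1. (TD-learning and AVI) $\quad H_{\rm TD}=H\ \le\ H_{\rm AVI}=\dfrac{\|\Pi(0)\|}{\|\Pi(0)\|-1}$.
2. (Q-learning) $\quad\dfrac{cH}{\log(eH)}\le H_{\rm Q}\le H$, and $H_{\rm Q}=\infty$ if $H=\infty$.

The proof is in Appendix C.4.

**Remark 3.3.** Both ends of item 2 are attained. If $\Sigma$ is a multiple of $I$, then $M=\|\Pi(0)\|$ and the ODE is a time change of $\dot\theta=G(\theta)-\theta$. This is stable whenever $\gamma M<1$, so $H_{\rm Q}=H$. Theorem 5.1 gives architectures with arbitrarily large $H$ and $H_{\rm Q}=O(H/\log H)$. The lower bound is informative for long horizons, and we do not compute $c$.

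**Remark 3.4.** Lim and Lee (2025) show that Q-learning and AVI are incomparable on individual MDPs. As guarantees for an architecture they are ordered: $H_{\rm Q}\le H_{\rm AVI}$. The gap can be infinite. Every invertible $\Phi$ has $H_{\rm AVI}=\infty$, whereas only state aggregation, up to signs, has $H_{\rm Q}=\infty$.

**Corollary 3.5.** $H_{\rm Q}=\infty$ if and only if any two feature vectors are equal, opposite or orthogonal.

The proof is in Appendix C.5.

## 4 Convergence of Q-learning

The ODE of Q-learning is the AVI residual multiplied by $\Sigma$. We first identify matrices that can play this role without destroying convergence. We then show that a gain close to one forces $\Sigma$ to be such a matrix in suitable coordinates.

### 4.1 A stability result without contraction of the flow

**Proposition 4.1.** Let $0<\delta\le1/50$. Suppose a real matrix $A$ satisfies
$$A=\Lambda+EA+\Lambda E',\qquad \|E\|\le\delta,\quad\|E'\|\le\delta^2,\tag{1}$$
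where $\Lambda$ is positive diagonal and $E,E'$ are real. Let $G:\mathbb R^p\to\mathbb R^p$ be any $\rho$-Lipschitz map with $1-\rho\ge125\,\delta^2\log(1/\delta)$. Then the fixed point of $G$ is globally exponentially stable for $\dot x=A(G(x)-x)$.

The proof, in Appendix C.1, uses the fact that the same map $G$ acts at all times. Consider the increment over a lag $h$ of a coordinate with time constant $\tau=yh\le h$. In a Hölder norm of exponent $\nu$, interference increases this increment by a relative amount $O(\delta y^\nu)$. Averaging in time decreases it by order $(1-\nu)y^2$. Balancing these terms gives $\delta^2\log(1/\delta)$. An analysis that allows arbitrary switching between policies cannot use the second effect.

### 4.2 From the gain to condition (1)

**Lemma 4.2.** If $\|\Pi(0)\|\le1+\varepsilon$ and $\varepsilon>0$ is below a universal constant, there is an invertible real matrix $S$ with
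$$\|S\theta\|\le\|\Phi\theta\|\le(1+8\varepsilon)\|S\theta\|\qquad\text{for all }\theta\in\mathbb C^p.$$

Zippin (1981) proved this with an unspecified error tending to zero. We deduce the linear error from his theorem in Appendix C.2. Kitaev (2024) uses a similar error reduction for approximate algebras.

**Lemma 4.3.** Let $A$ be a real matrix with positive eigenvalues. Suppose $\|A(A+\eta I)^{-1}\|\le1+\varepsilon$ for $\operatorname{Re}\eta\ge0$, where $\varepsilon>0$ is below a universal constant. Then (1) holds with $\delta=C\sqrt\varepsilon$ for a universal constant $C$.

This is a quantitative relative of the classical fact that Hermitian operators on $\ell_\infty^p$ are diagonal. The proof is in Appendix C.3.

## 5 SNRDD and pathological behavior for nearly orthogonal features

We say that features have *interference at most $\delta$* if they belong to $\{\pm v_1,\dots,\pm v_p\}$, where the $v_j$ are unit vectors and $\sum_{l\neq j}|v_j^\top v_l|\le\delta$ for all $j$. The sampling distribution is arbitrary.

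**Theorem 5.1.** There are universal constants $c,\delta_0>0$ such that the following hold for $0<\delta\le\delta_0$.

1. (Convergence) If $1-\gamma\ge500\,\delta^2\log(1/\delta)$, Q-learning converges on every problem with interference at most $\delta$.
2. (No contraction) If $1-\gamma\le c\delta$, there is a problem with $p=4$ and interference $\delta$ whose ODE is not nonexpansive in any norm. The JSR of its mean update matrices exceeds one for every constant step-size.
3. (Oscillation) If $1-\gamma\le c\,\delta^2\log(1/\delta)$, there is a problem with interference $\delta$ and $M\le1+2\delta^2$ on which Q-learning does not converge.

Item 1 is proved in Appendix C.5, and the examples are in Appendix D.

**Remark 5.2.** In the range $500\,\delta^2\log(1/\delta)\le1-\gamma\le c\delta$, Q-learning converges on the problem of item 2 for every reward function. Neither the JSR condition nor SNRDD, in any basis, can certify this.

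**Remark 5.3 (The logarithm is necessary).** Take equality in item 3. Then $H\ge1/(2\delta^2)$ and $H_{\rm Q}\le1/(c\delta^2\log(1/\delta))$. Theorem 3.2 shows that $H$ is finite, and hence $H_{\rm Q}=O(H/\log H)$. Moreover, $\gamma M<1$ for small $\delta$. On this MDP the PBE therefore has a unique solution, AVI converges, and TD-learning converges for every policy.

## 6 Conclusion

Evaluating the AVI condition at imaginary regularization gives a convergence criterion for linear Q-learning. The max-operator shortens the guaranteed horizon by at most a logarithmic factor, and this loss occurs. Our necessity statements allow copies of the features. The corresponding questions for a single copy and for parameter-dependent sampling are not settled here.

## References

- Baillon, J.-B. and Bruck, R. (1996). The rate of asymptotic regularity is $O(1/\sqrt n)$. *Lecture Notes Pure Appl. Math.* 178.
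- Baird, L. (1995). Residual algorithms: reinforcement learning with function approximation. *ICML*.
- Borkar, V. and Meyn, S. (2000). The ODE method for convergence of stochastic approximation and reinforcement learning. *SIAM J. Control Optim.* 38.
- Bravo, M. and Cominetti, R. (2018). Sharp convergence rates for averaged nonexpansive maps. *Israel J. Math.* 227.
- Chen, Z., Zhang, S., Doan, T., Clarke, J.-P. and Maguluri, S. (2022). Finite-sample analysis of nonlinear stochastic approximation with applications in reinforcement learning. *Automatica* 146.
- Da Prato, G. and Grisvard, P. (1975). Sommes d'opérateurs linéaires et équations différentielles opérationnelles. *J. Math. Pures Appl.* 54.
- Gordon, G. (1995). Stable function approximation in dynamic programming. *ICML*.
- Hartman, P. (1964). *Ordinary Differential Equations*. Wiley.
- Hinrichsen, D. and Pritchard, A. (1986). Stability radius for structured perturbations and the algebraic Riccati equation. *Systems Control Lett.* 8.
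- Kalman, R. (1957). Physical and mathematical mechanisms of instability in nonlinear automatic control systems. *Trans. ASME* 79.
- Kitaev, A. (2024). Almost-idempotent quantum channels and approximate $C^*$-algebras. arXiv:2405.02434.
- Korneichuk, N. (1991). *Exact Constants in Approximation Theory*. Cambridge University Press.
- Lee, D. and Lim, H.-D. (2026). A switching system theory of Q-learning with linear function approximation. arXiv:2605.11021.
- Lim, H.-D. and Lee, D. (2025). Understanding the theoretical properties of projected Bellman equation, linear Q-learning, and approximate value iteration. arXiv:2504.10865.
- McShane, E. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* 40.
- Mehta, P. and Meyn, S. (2026). Optimistic training and convergence of Q-learning. arXiv:2602.06146.
- Melo, F., Meyn, S. and Ribeiro, M. (2008). An analysis of reinforcement learning with function approximation. *ICML*.
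- Meyn, S. (2024). The projected Bellman equation in reinforcement learning. *IEEE Trans. Automat. Control* 69.
- Tsitsiklis, J. and Van Roy, B. (1996). Feature-based methods for large scale dynamic programming. *Machine Learning* 22.
- Wang, S. (2026). Q-learning with stable infinite-dimensional linear function approximation. arXiv:2608.22636.
- Watkins, C. and Dayan, P. (1992). Q-learning. *Machine Learning* 8.
- Wu, Z., Greenwald, A. and Parr, R. (2025). A unifying view of linear function approximation in off-policy RL through matrix splitting and preconditioning. arXiv:2501.01774.
- Zames, G. and Falb, P. (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6.
- Zippin, M. (1981). The finite-dimensional $P_\lambda$ spaces with small $\lambda$. *Israel J. Math.* 39, 359–364.

## A Notations and organization

**Notations:** For real or complex matrices, $\|\cdot\|$ is the largest absolute row sum. The letters $c,C$ and the notation $O(\cdot)$ refer to universal constants, which may change from line to line. A constant $K$ may depend on the problem.

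**Organization:** Appendix B collects standard tools. Appendix C proves the general results, and Appendix D constructs the examples of Theorem 5.1.

## B Auxiliary details

**Lemma B.1** (Borkar and Meyn, 2000). Let $\theta_{k+1}=\theta_k+\alpha_k(F(\theta_k)+\xi_{k+1})$, with step-sizes as in Section 2.2. Suppose $F$ is Lipschitz and $\xi_{k+1}$ is a martingale difference with conditional second moment at most $K(1+\|\theta_k\|^2)$. Suppose $F_\infty(\theta)=\lim_{r\to\infty}F(r\theta)/r$ exists. If $0$ and $\theta^*$ are globally asymptotically stable for $F_\infty$ and $F$ respectively, then $\theta_k\to\theta^*$ almost surely.

For Q-learning, $F_\infty$ is $F$ with zero rewards, and only the two stability hypotheses need checking.

**Lemma B.2** (Zippin, 1981). There is a function $f$ with $f(\varepsilon)\to0$ as $\varepsilon\to0$ such that every $p$-dimensional $P_{1+\varepsilon}$ space has Banach–Mazur distance at most $1+f(\varepsilon)$ from $\ell_\infty^p$, for every $p$. In particular, this holds for the range of a rank-$p$ projection of norm at most $1+\varepsilon$ on real $\ell_\infty^N$.

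**Lemma B.3** (Hartman, 1964, Chapter IX). Let $\mathcal O$ be a periodic orbit of a smooth ODE. Suppose its Floquet multiplier $1$ is algebraically simple and all other multipliers have modulus less than one. Then there are $K,a>0$ such that solutions starting near $\mathcal O$ satisfy $\operatorname{dist}(x(t),\mathcal O)\le Ke^{-at}\operatorname{dist}(x(0),\mathcal O)$.

**Lemma B.4.** Fix a problem and $t_0,\kappa>0$, and let $\Psi$ be the time-$t_0$ map of the ODE. There are admissible step-sizes and times $0=k_0<k_1<\cdots$ such that, from any initial point, with probability at least $1/2$,
$$\|\theta_{k_{n+1}}-\Psi(\theta_{k_n})\|\le\kappa(1+\|\theta_{k_n}\|)\qquad\text{for all }n.$$

*Proof.* In window $n$, take $N_n=N(n+1)^2$ steps of size $t_0/N_n$. These step-sizes are admissible for large $N$. The updates grow at most linearly, so all iterates in the window are bounded by $K(1+\|\theta_{k_n}\|)$.

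By Doob's inequality, the largest accumulated noise in the window has conditional second moment at most $K(1+\|\theta_{k_n}\|)^2/N_n$. Gronwall's inequality gives a bound of the same form for $\theta_{k_{n+1}}-\Psi(\theta_{k_n})$. The failure probability in window $n$ is therefore at most $K/(\kappa^2N_n)$. Sum over $n$ and take $N$ large. ∎

## C Omitted proofs

### C.1 Proof of Proposition 4.1

For a bounded function $f$ on $(-\infty,0]$, define
$$[f]=\sup_{t\le0,\ h>0}\frac{\|f(t)-f(t-h)\|}{h^\nu},\qquad \mathcal K_\tau f(t)=\mathbb E f(t-X),$$
where $X$ is exponential with mean $\tau$.

**Lemma C.1.** For $\nu\in[1/2,1)$ and $y=\min(1,\tau/h)$,
$$|\mathcal K_\tau f(t)-\mathcal K_\tau f(t-h)|\le[f]\,h^\nu\Big(1-\frac{(1-\nu)y^2}{8}\Big).$$

*Proof.* Let $g=\min(h,\tau)$, and consider the intervals $[ng,(n+1)g)$ for $n\ge0$. If $X$ lies in an odd interval, put $X'=X-g$. If it lies in an even interval, put $X'=X+g$ with probability $e^{-g/\tau}$, and $X'=X$ otherwise.

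Then $X'$ has the same law as $X$. Each event $X'-X=\pm g$ has probability $(1+e^{g/\tau})^{-1}\ge1/4$. The increment equals $\mathbb E[f(t-X)-f(t-h-X')]$, so its modulus is at most $[f]\,\mathbb E(h+X'-X)^\nu$. The binomial series gives
$$(1+y)^\nu+(1-y)^\nu-2\le-\nu(1-\nu)y^2,$$
and the claim follows. ∎

*Proof of Proposition 4.1.* We may assume $G(0)=0$ and $\rho\ge1/2$. The matrix $A$ is invertible because $(I-E)A=\Lambda(I+E')$. Put $\ell=\log(1/\delta)$ and $\nu=1-1/\ell$.

*Step 1: every bounded solution on $(-\infty,0]$ is zero.* Such a solution is Lipschitz, so $L=[x]$ is finite. Let $u=G(x)$, so that $[u]\le\rho L$ and $[u-x]\le2L$. With $\tau=1/\Lambda_{jj}$, condition (1) gives
$$\tau\dot x_j+x_j=u_j+\tau(E\dot x)_j+(E'(u-x))_j.$$
Apply $\mathcal K_\tau$ and use $\mathcal K_\tau(\tau\dot f+f)=f$. This yields
$$x_j=\mathcal K_\tau u_j+(I-\mathcal K_\tau)(Ex)_j+\mathcal K_\tau(E'(u-x))_j.$$
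Since $|(I-\mathcal K_\tau)f|\le[f]\tau^\nu$, the increments of $(I-\mathcal K_\tau)f$ over a lag $h$ are at most $2[f]\min(h,\tau)^\nu$. By Lemma C.1,
$$\frac{|x_j(t)-x_j(t-h)|}{h^\nu}\le L\Big(\rho-\frac{y^2}{16\ell}+2\delta y^\nu+2\delta^2\Big).$$
The choice of $\nu$ gives $y^\nu\le e(y+\delta)$. Maximizing the resulting quadratic in $y$, we bound the bracket by
$$\rho+16e^2\delta^2\ell+8\delta^2<1.$$
Hence $L=0$. The solution is an equilibrium, so it is zero.

*Step 2: stability.* We claim that for some $t_0$, every solution on $[-t_0,0]$ satisfies $\|x(0)\|\le\frac12\max_{[-t_0,0]}\|x\|$.

Otherwise, choose violating solutions $x_n$ on $[-n,0]$, with maxima $N_n$. Then $x_n/N_n$ solves the ODE for the map $G(N_n\,\cdot)/N_n$, which is $\rho$-Lipschitz and vanishes at zero. By the Arzelà–Ascoli theorem, a subsequence of these maps and solutions converges locally uniformly. The limit is a bounded solution on $(-\infty,0]$ with $\|x(0)\|\ge1/2$. This contradicts Step 1 for the limiting map.

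It follows that any forward solution is bounded by its maximum on $[0,t_0]$, which is at most $K\|x(0)\|$. It also follows that $\sup_{t\ge(n+1)t_0}\|x\|\le\frac12\sup_{t\ge nt_0}\|x\|$ for all $n\ge0$. ∎

### C.2 Proof of Lemma 4.2

It suffices to treat real vectors, since $\|x\|=\max_{|\zeta|=1}\|\operatorname{Re}(\zeta x)\|$. Let $1+\kappa$ be the Banach–Mazur distance from the range of $\Phi$ to $\ell_\infty^p$. By Lemma B.2, $\kappa$ is small. We must show $\kappa\le8\varepsilon$, and may assume $\kappa>\varepsilon$.

Change coordinates so that $\|x\|\le\|\Phi x\|\le(1+\kappa)\|x\|$. The rows $\phi_z$ then satisfy $\|\phi_z\|_1\le1+\kappa$. Write $\Pi(0)=\Phi W$, so that $W\Phi=I$ and $\|W\|\le1+\varepsilon$.

If $\phi_z$ is within $\ell_1$-distance $\sqrt\kappa$ of some $\pm e_l$, let $\hat\phi_z$ be that vector. Otherwise let $\hat\phi_z=\phi_z/(1+\kappa)$. These rows form a matrix with $\|\hat\Phi\|\le1$. Hence $U=W\hat\Phi$ satisfies
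$$\|\Phi Ux\|\le(1+\varepsilon)\|x\|.\tag{2}$$

Fix $j$. Changing the signs of rows of $\Phi$ and the corresponding columns of $W$ leaves $U$ unchanged, so assume $w_z:=W_{jz}\ge0$. Put
$$\Delta_z=\|\phi_z-e_j\|_1\le2(1+\kappa-\phi_{z,j})+\kappa.$$
Since $\sum_zw_z\phi_{z,j}=1$ and $\sum_zw_z\le1+\kappa$, we get $\sum_zw_z\Delta_z\le6\kappa$.

Let $\mathcal I=\{z:\Delta_z\le\sqrt\kappa\}$. For $z\in\mathcal I$ we have $\hat\phi_z=e_j$. For $z\notin\mathcal I$ we have $\|\phi_z-\hat\phi_z\|_1\le\sqrt\kappa\,\Delta_z$. Indeed, a row rounded to another signed unit vector moves by at most $\sqrt\kappa$ and has $\Delta_z\ge1$. A rescaled row moves by at most $\kappa$ and has $\Delta_z>\sqrt\kappa$.

Row $j$ of $I-U$ is $\sum_zw_z(\phi_z-\hat\phi_z)$. Thus $\|I-U\|\le6\kappa$ and $U^{-1}=I+(I-U)+O(\kappa^2)$. With $m=\sum_{z\in\mathcal I}w_z\le1+\varepsilon$, row $j$ of $U^{-1}$ equals
$$(1-m)e_j+\sum_{z\in\mathcal I}w_z\phi_z$$
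up to an $\ell_1$-error $O(\kappa^{3/2})$. Since $|1-m|+m\le1+2\varepsilon$,
$$\|U^{-1}x\|\le(1+2\varepsilon+C\kappa^{3/2})\|\Phi x\|.$$
Together with (2) and the minimality of $\kappa$, this gives $\kappa\le4\varepsilon+C\kappa^{3/2}$. As $\kappa$ is small, $\kappa\le8\varepsilon$. ∎

### C.3 Proof of Lemma 4.3

Let $B(\eta)=\eta(A+\eta I)^{-1}$, so that $\|I-B\|\le1+\varepsilon$ and $\|B\|\le3$. Put $o_j(\omega)=\sum_{l\ne j}|B_{jl}(i\omega)|$. Let $[0,\omega_*)$ be the largest interval of this form on which all $o_j\le1/2$. It is nonempty because $B(0)=0$.

*Step 1: a bound below $\omega_*$.* On the imaginary axis, the resolvent identity gives $\operatorname{Re}B=B\overline B$, where the bar denotes entrywise conjugation. Hence $\operatorname{Re}B_{jj}\le|B_{jj}|^2+o_j/2$ for $\omega<\omega_*$. The hypothesis gives $|1-B_{jj}|+o_j\le1+\varepsilon$, so $o_j\le\varepsilon+\operatorname{Re}B_{jj}$. Therefore
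$$o_j(\omega)\le2\varepsilon+2|B_{jj}(i\omega)|^2\qquad(0\le\omega<\omega_*).\tag{3}$$

*Step 2: one row.* Suppose $\beta=B_{jj}(i\omega)$ has modulus $\sqrt\varepsilon$ for some $\omega\in(0,\omega_*)$. By (3), $e_j^\top B(i\omega)=\beta(e_j+r_0)^\top$ with $\|r_0\|_1\le4\sqrt\varepsilon$.

Write $i\omega(1-\beta)/\beta=a\zeta$ with $a>0$ and $|\zeta|=1$. Multiplying by $(A+i\omega I)/\beta$ gives
$$(e_j+r_0)^\top A=a(\zeta e_j+w_0)^\top,\qquad w_0=-i\omega r_0/a,\quad\|w_0\|_1\le8\varepsilon.\tag{4}$$
Multiply (4) on the right by $(A+aI)^{-1}e_j$. With the real number $t=B_{jj}(a)\in[-3,3]$, we obtain
$$(1+\zeta)t=1+O(\sqrt\varepsilon).$$
Thus $|t|\ge1/3$, $|\operatorname{Im}\zeta|\le C\sqrt\varepsilon$ and $|1+\zeta|\ge1/4$. It follows that $|\zeta-1|\le C\sqrt\varepsilon$. Dividing (4) by $\zeta$ and taking real parts yields
$$e_j^\top A=a\,e_j^\top+r^\top A+a\,w^\top,\qquad\|r\|_1\le C\sqrt\varepsilon,\quad\|w\|_1\le8\varepsilon,\tag{5}$$
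with $r$ and $w$ real. This is row $j$ of (1).

For every imaginary $\eta$, equation (5) implies
$$e_j^\top B(\eta)=\frac{\eta}{a+\eta}\Big(e_j^\top-r^\top(I-B(\eta))\Big)-\frac{a}{a+\eta}\,w^\top B(\eta).$$
Both fractions have modulus at most one. Hence $o_j\le C\sqrt\varepsilon$ at all frequencies.

*Step 3: all rows.* If Step 2 does not apply to row $j$, then $|B_{jj}|<\sqrt\varepsilon$ on $[0,\omega_*)$, and (3) gives $o_j\le4\varepsilon$ there. In either case $o_j\le1/4$ on $[0,\omega_*)$, so continuity forces $\omega_*=\infty$. Since $B(i\omega)\to I$ as $\omega\to\infty$, Step 2 applies to every row. ∎

### C.4 Proof of Theorem 3.2

Copies have the same $M$ and $\|\Pi(0)\|$. The convergence arguments below therefore apply to every problem over $\mu$.

*Convergence of Q-learning.* Suppose $M\le1+\varepsilon$ with $\varepsilon>0$ small. Take $S$ from Lemma 4.2 and put $x=S\theta$. The ODE becomes $\dot x=A(\tilde G(x)-x)$, where $A=S\Sigma S^{-1}$ and $\tilde G=S\circ G\circ S^{-1}$. We have
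$$\Phi\,\Sigma(\Sigma+\eta I)^{-1}=\Pi(\eta)\Phi,\qquad\Phi G(\theta)=\Pi(0)T\Phi\theta.$$
Hence $\|A(A+\eta I)^{-1}\|\le1+10\varepsilon$ for $\operatorname{Re}\eta\ge0$, and $\tilde G$ is $\gamma(1+10\varepsilon)$-Lipschitz.

By Lemma 4.3, Proposition 4.1 applies whenever $1-\gamma\ge C\varepsilon\log(1/\varepsilon)$. It also applies with zero rewards, so Lemma B.1 gives convergence.

For large finite $H$, take $\varepsilon=1/(H-1)$. For $H=\infty$, let $\varepsilon\to0$. When $H$ is below a universal constant, the lower bound follows from $H_{\rm Q}\ge1$ by decreasing $c$.

*Convergence of TD-learning.* Suppose $\gamma M<1$. If $\Phi^\top D(\gamma P-I)\Phi\,\theta=\eta\theta$ with $\operatorname{Re}\eta\ge0$, then $\Phi\theta=\gamma\Pi(\eta)P\Phi\theta$, which forces $\theta=0$. The matrix is therefore Hurwitz, and Lemma B.1 applies.

*Divergence of TD-learning.* Suppose $\gamma M>1$. By continuity, there are $\eta$ with $\operatorname{Re}\eta>0$, a pair $z_*$, and a complex vector $w$ with $\|w\|<1$, such that $\gamma(\Pi(\eta)w)(z_*)=1$.

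Let $\zeta=e^{2\pi i/m}$. For large $m$, each $w_z$ is in the convex hull of the powers of $\zeta$. Thus $w_z=\mathbb E\zeta^{J_z}$ for a random variable $J_z\in\mathbb Z_m$. Give the state $(j,z)$ one action, feature $e_j\otimes\phi(z)$, weight $d(z)/m$, reward zero, and successor $(j+J_z,z_*)$.

Put $y=\gamma(\Sigma+\eta I)^{-1}\Phi^\top Dw$, so that $\phi(z_*)^\top y=1$. The linear map $F$ sends $\theta=(\zeta^jy)_j$ to
$$\Big(\frac{\zeta^j}{m}\big(\gamma\Phi^\top Dw-\Sigma y\big)\Big)_j=\frac\eta m\,\theta.$$
So $F$ has an eigenvalue with positive real part.

Decompose real vectors as $\theta_++\theta_-$, where $\theta_+$ is the spectral component for the eigenvalues of largest real part. For large $t_0$ there is $K\ge4$ such that
$$\|\Psi\theta_+\|\ge K\|\theta_+\|,\qquad\|\Psi\theta_-\|\le\tfrac K4\|\theta_-\|.$$
Start in the set $\|\theta_+\|\ge\max(1,\|\theta_-\|)$ and apply Lemma B.4 with small $\kappa$. With probability at least $1/2$, every $\theta_{k_n}$ stays in this set and $\|\theta_+\|$ at least doubles in each window. Hence $H_{\rm Q}\le H_{\rm TD}=H$.

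*AVI.* If $\gamma\|\Pi(0)\|<1$, then $G$ is a contraction in the norm $\|\Phi\theta\|$. Conversely, use the preceding MDP with $m=2$. Take for $z_*$ a row of $\Pi(0)$ with largest absolute sum, and for $w_z\in\{\pm1\}$ the signs of its entries. Then $((-1)^j\Sigma^{-1}\Phi^\top Dw)_j$ is an eigenvector of $G$ with eigenvalue $\gamma\|\Pi(0)\|$. AVI diverges when this exceeds one. ∎

### C.5 Proofs of Theorem 5.1(1) and Corollary 3.5

Suppose every nonzero feature is $\pm v_j$ for a basis $v_1,\dots,v_p$ with Gram matrix $\Gamma$. Let $\Lambda$ be the diagonal matrix of the total weights of $\pm v_j$. In the coordinates $x_j=v_j^\top\theta$, direct substitution gives
$$\dot x=A(\tilde G(x)-x),\qquad A=\Gamma\Lambda,\qquad\|\Pi(\eta)\|=\|A(A+\eta I)^{-1}\|.\tag{6}$$
Here $\tilde G_j$ is a weighted average of $\pm(T\Phi\theta)(z)$ over the pairs with feature $\pm v_j$. In particular, $\tilde G$ is $\gamma$-Lipschitz.

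*Theorem 5.1(1).* We have $A=\Lambda+(I-\Gamma^{-1})A$ and $\|I-\Gamma^{-1}\|\le2\delta$. For $\delta\le1/100$, apply Proposition 4.1 with $2\delta$, followed by Lemma B.1. ∎

*Corollary 3.5.* If the $v_j$ are orthogonal, (6) gives $M=1$, so $H_{\rm Q}=\infty$.

Conversely, $H_{\rm Q}=\infty$ implies $M=1$. Letting $\varepsilon\to0$ in Lemma 4.2 gives $S$ with $\|S\theta\|=\|\Phi\theta\|$. The rows $v_j$ of $S$ are extreme points of $\operatorname{conv}\{\pm\phi(z)\}$, so $v_j=\pm\phi(z_j)$ for some $z_j$.

Row $z_j$ of $\Pi(0)$ has absolute sum at most one and represents $\phi(z_j)$ as a combination of features. By extremality, it is supported on features equal to $\pm v_j$. Any feature outside $\{\pm v_1,\dots,\pm v_p\}$ is therefore orthogonal to every $\Sigma^{-1}v_j$, and must be zero. Thus (6) holds.

The bound $o_j\le C\sqrt\varepsilon$ from Appendix C.3 now holds for every small $\varepsilon$. Hence $A$ is diagonal, and so is $\Gamma$. ∎

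## D MDP examples

### D.1 Convergence without a contracting norm: Theorem 5.1(2)

Take four unit vectors with $v_1^\top v_2=\delta$ and all other inner products zero. Use five states, whose actions carry the features
$$\{v_3\},\quad\{v_3,v_4\},\quad\{v_1,v_3\},\quad\{v_4\},\quad\{v_2\}.$$
A pair with feature $v_j$ leads to the $j$-th state. Each feature has total weight $1/4$, and the rewards are arbitrary. Up to a time change and an additive constant, the ODE is
$$\dot x=\Gamma(u-x),\qquad u=\gamma\big(x_3,\ \max(x_3,x_4),\ \max(x_1,x_3),\ x_4\big).$$
Let $J_1$ and $J_0$ be its Jacobians on the open cones $x_1>x_3>x_4$ and $x_4>x_3>x_1$. Both preserve the subspace $x_4=0$. On this subspace, alternate $J_\chi$ between $\chi=1$ and $\chi=0$, for time $t$ each.

At $\delta=0$ and $\gamma=1$, this system is
$$\dot x_1=x_3-x_1,\qquad\dot x_2=\chi x_3-x_2,\qquad\dot x_3=\chi(x_1-x_3).$$
Its period map acts on $(x_1,x_3)$ as a positive stochastic matrix, and its remaining eigenvalue is $e^{-2t}$. The eigenvalue $1$ is therefore simple.

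The associated periodic solution has $x_1=x_3=1$ and $\dot x_2=(2\chi-1)e^{-s}/(1+e^{-t})$, where $s$ is the time since the last switch. The periodic adjoint solution is $(q,0,1-q)$, where $q\in[0,1]$ and $\dot q=q-\chi(1-q)$. By first-order perturbation, the derivative of the eigenvalue in $\delta$ is $\int q\,\dot x_2$ over one period.

We have $|q-\frac12|\le e^{-2(t-s)}$ when $\chi=1$, and $q\le e^{-(t-s)}$ when $\chi=0$. The integral thus tends to $1/2$ as $t\to\infty$. Fix $t$ for which it is positive. The eigenvalue is smooth in $(\delta,\gamma)$, so it exceeds one when $\delta$ is small and $1-\gamma\le c\delta$.

If the flow were nonexpansive in some norm, then $e^{tJ_0}$ and $e^{tJ_1}$ would have norm at most one. This contradicts the eigenvalue just found.

Finally, suppose the JSR of $\{I+\alpha J_0,I+\alpha J_1\}$ is at most one. For each $\kappa>0$, some norm then bounds both matrices by $1+\kappa$. It bounds $e^{tJ_0}e^{tJ_1}$ by $e^{2\kappa t/\alpha}$, and letting $\kappa\to0$ gives the same contradiction. ∎

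### D.2 An attracting cycle at the logarithmic threshold: Theorem 5.1(3)

We first construct a periodic input all of whose increments are amplified by the features. We then close the loop with a contraction, show that the resulting cycle attracts, and realize the contraction in an MDP. Throughout, $\delta$ is small and $\ell=\log(1/\delta)$.

#### Step 1: the blocks

A *block with time constant $\tau$* is the system
$$\dot x=A_\tau(u-x),\qquad A_\tau=\frac1\tau\begin{pmatrix}1&\delta\\\delta&1\end{pmatrix}.$$
For $\tau=1$, the first row of $A_1(A_1+\eta I)^{-1}$ is $(1-\delta^2+\eta,\ \delta\eta)/((1+\eta)^2-\delta^2)$. At $\eta=i\omega$, its absolute sum is at most
$$\frac{1+\delta|\omega|}{(1-\delta^2)\sqrt{1+\omega^2}}\le\frac{\sqrt{1+\delta^2}}{1-\delta^2}\le1+2\delta^2.\tag{7}$$
At $\eta=i$, the off-diagonal entry has modulus between $\delta/3$ and $\delta/2$.

The impulse response $k(s)=A_1e^{-sA_1}$ has $k_{11}(s)=\frac12\sum_\pm(1\pm\delta)e^{-(1\pm\delta)s}$, which is a probability density. Moreover,
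$$|k_{11}(s)-e^{-s}|+|k_{12}(s)|\le C\delta e^{-s/2}.\tag{8}$$

#### Step 2: the input signals

Let $\lambda=\tanh\ell=(1-\delta^2)/(1+\delta^2)$, and define
$$b(t)=\int_0^t\operatorname{artanh}(\lambda\cos s)\,ds,\qquad\psi(h)=2b(h/2)\quad(0\le h\le\pi).$$
This is the usual relation between a concave modulus and its periodic extremal function (Korneichuk, 1991).

The function $b$ is smooth, odd and $2\pi$-periodic. Its derivative is even, decreases on $[0,\pi]$, and satisfies $b'(t+\pi)=-b'(t)$ and $|b'|\le b'(0)=\ell$. Consequently $|b(t+h)-b(t)|\le\psi(h)$, and $\psi$ is increasing and concave. Also,
$$\psi(h)\le\ell h\ \text{ for all }h,\qquad\psi(h)\ge\ell h/2\ \text{ for }h\le\sqrt\delta.\tag{9}$$
The second bound holds because $1-\lambda\cos(h/2)\le\delta$ in that range.

We need the following estimate, uniformly in $\delta$:
$$|b(s+y)-b(s)-b'(s)y|\le Cy^2/s\qquad(0<s\le\pi/2,\ y\in\mathbb R).\tag{10}$$
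It follows from $|b''(t)|\le1/|\sin t|$ in three cases.

- For $|y|\le s/2$, use Taylor's theorem.
- For $s/2<|y|\le1$, evenness of $b'$ gives $|b'(t)-b'(s)|\le|\log(|t|/s)|+C$ between $s$ and $s+y$. Integrate this bound.
- For $|y|>1$, use $|b|\le C$ and $0\le b'(s)\le\log\cot(s/2)\le2/s$.

We drive a block with $\tau=1/n\le\sqrt\delta$, where $n$ is an integer, by
$$u_1(t)=b(t-t_1),\qquad u_2(t)=\tfrac12\psi(\tau)\sin(nt+\varphi).$$
Both inputs have increments at most $\psi(h)$ and derivatives at most $\ell$ in modulus. The first coordinate of the periodic response is
$$x_1(t)=\mathbb E\,b(t-t_1-X)+a\sin(nt+\varphi'),\qquad\frac{\delta\ell\tau}{12}\le a\le\delta\ell\tau.\tag{11}$$
Here $X/\tau$ has density $k_{11}$, so $\mathbb EX^2\le C\tau^2$. We may choose $t_1$ and $\varphi'$ freely.

#### Step 3: amplifying every increment

Consider two times $t_c\pm h/2$ with $0<h\le\pi$. Let $\chi=c_1\delta\ell$, where $c_1$ is a small constant. Choose an integer $n\in[1/(\chi h),2/(\chi h)]$ with $|\sin(nh/2)|\ge1/2$. This is possible because $nh/2$ crosses a long interval in steps of at most $\pi/2$. Then $\tau\le\pi\chi\le\sqrt\delta$.

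Take $t_1=t_c-\mathbb EX$, and choose $\varphi'$ to maximize the increment of the sinusoid. By (10) and (11),
$$x_1(t_c+h/2)-x_1(t_c-h/2)\ge\psi(h)-\frac{C\tau^2}{h}+\frac{\delta\ell\tau}{12}\ge\psi(h)+c_2\delta^2\ell^2h.$$
By (9), this exceeds $(1+\beta)\psi(h)$, where
$$\beta=\tfrac12c_2\delta^2\ell.$$
The strict inequality persists for nearby pairs of times.

For very short lags we use *clock blocks*, which share one small time constant $\tau_0=1/n_0$. In a clock block, the sinusoid in (11) has its maximal slope at $t_1$. If $\tau_0\sup|b''|$ is small enough, (11) gives
$$(1+\delta/40)\ell\le\dot x_1(t)\le(1+\delta)\ell\qquad\text{for }|t-t_1|\le\tau_0.\tag{12}$$
Choose finitely many clocks whose open intervals $|t-t_1|<\tau_0$ cover $\mathbb R/2\pi\mathbb Z$. Since $\beta<\delta/40$, they amplify all sufficiently short increments by more than $1+\beta$. The remaining pairs of times form a compact set, so finitely many of the preceding blocks cover them.

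Collect all these blocks into a block diagonal matrix $A$, with input $\bar u$ and periodic response $\bar x$. For times at distance $h>0$ on the circle,
$$\|\bar u(t)-\bar u(t')\|\le\psi(h),\qquad\|\bar x(t)-\bar x(t')\|>(1+\beta)\psi(h).\tag{13}$$
By (12) and (13), the image $\mathcal O$ of $\bar x$ is a smoothly embedded circle.

#### Step 4: closing the loop

Take a smooth partition of unity $\{\pi_j\}$ subordinate to the clock intervals, where $j$ indexes the first coordinate of each clock. Define the row vector
$$q(t)=\sum_j\pi_j(t)\,\frac{e_j^\top}{\bar x_j'(t)}.$$
Then $q(t)\bar x'(t)=1$ and $\|q(t)\|_1\le1/((1+\beta)\ell)$.

By the implicit function theorem, the equation $q(\vartheta)(x-\bar x(\vartheta))=0$ defines a smooth phase $\vartheta(x)\in\mathbb R/2\pi\mathbb Z$ near $\mathcal O$. At $\bar x(t)$, its value is $t$ and its derivative is $q(t)$. Put $G_0=\bar u\circ\vartheta$. Then $\bar x$ solves
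$$\dot x=A(G_0(x)-x).\tag{14}$$

On some compact neighborhood $\mathcal N$ of $\mathcal O$, the map $G_0$ is $\rho_0$-Lipschitz with $\rho_0=1/(1+\beta/2)$. Otherwise, a sequence of violating pairs would converge to points $\bar x(t)$ and $\bar x(t')$. Distinct limits contradict (13). Equal limits contradict $\|DG_0(\bar x(t))\|=\|\bar u'(t)q(t)\|\le1/(1+\beta)$.

#### Step 5: the cycle attracts

The variational equation of (14) is $\dot y=A(\bar u'\xi-y)$, where $\xi=qy$. Let $y$ be a solution that grows at most polynomially as $t\to-\infty$. Variation of constants gives
$$\xi(t)=\int_0^\infty w_t(s)\,\xi(t-s)\,ds,\qquad w_t(s)=q(t)Ae^{-sA}\bar u'(t-s).$$
The solution $y=\bar x'$ shows that $\int_0^\infty w_t=1$.

For the rest of this step, measure time in units of $\tau_0$. The kernel $w_t$ involves only clocks whose interval contains $t$. If $\tau_0$ was chosen small enough, the derivative of such a clock's first input at time $t-s$ is within a relative error $\delta(1+s)$ of its maximum. Together with (8) and (12), this gives
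$$|w_t(s)-e^{-s}|\le C\delta e^{-s/2}.$$
Let $m(t)=\int_0^\infty e^{-s}\xi(t-s)\,ds$. Then
$$\dot m(t)=\xi(t)-m(t)=\int_0^\infty\big(w_t(s)-e^{-s}\big)\big(\xi(t-s)-m(t)\big)\,ds.$$
The number $N=\sup_{t\le0}e^{t/4}|\dot m(t)|$ is finite. For $t\le0$,
$$|\xi(t-s)-m(t)|\le|\dot m(t-s)|+\int_{t-s}^t|\dot m|\le5Ne^{(s-t)/4}.$$
Hence $N\le C\delta N$, and so $N=0$. Thus $\xi$ is constant and $y$ is a multiple of $\bar x'$.

Every solution in the generalized eigenspace of a Floquet multiplier of modulus at least one grows at most polynomially backward in time. These eigenspaces therefore have total dimension one, and Lemma B.3 applies.

Choose a large odd multiple $t_0$ of $\pi$, and then a small $r>0$. Let $\mathcal U_0=\{x:\operatorname{dist}(x,\mathcal O)\le r\}$. Trajectories of (14) from $\mathcal U_0$ stay in the interior of $\mathcal N$. The time-$t_0$ map sends $\mathcal U_0$ into its interior and, by (13), moves every point by at least $\psi(\pi)/2$.

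#### Step 6: realization in a finite MDP

Suppose $\gamma^3\ge\rho_0$, which holds when $1-\gamma\le c\delta^2\ell$. For a finite net $\{x^n\}$ of $\mathcal N$, use the formula of McShane (1934):
$$G_1(x)_j=\max_n\big\{G_0(x^n)_j-\gamma^3\|x-x^n\|\big\}.$$
On $\mathcal N$, this differs from $G_0$ by at most twice the mesh of the net.

Represent each block by two unit features with inner product $\delta$, with different blocks orthogonal. For every $(n,j)$, add two unit features orthogonal to all others, with coordinates $f_{nj}$ and $g_{nj}$.

For each coordinate, create a state with a single action carrying its feature. Call this a *main pair*. It leads deterministically to a new state, whose *auxiliary* actions carry signed features as follows.

| Main pair | Reward | Values of the actions at its successor |
|---|---|---|
| $f_{nj}$ | $-\gamma x^n_j$ | $x_j$ |
| $g_{nj}$ | $-G_0(x^n)_j/\gamma$ | $\pm f_{nl}$, for all $l$ |
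| $x_j$ | $0$ | $-g_{nj}$, for all $n$ |

Auxiliary actions have zero reward and return to their own state. Before normalization, give weight $1/\tau$ to each main pair in a block with time constant $\tau$. Give weight $L$ to the other main pairs, and weight $\sigma>0$ to each auxiliary pair.

The interference is $\delta$. The two features of a block have equal total weight, so (6) and (7) give $M\le1+2\delta^2$.

After a constant time change, the ODE at $\sigma=0$ is
$$\begin{aligned}\dot f_{nj}&=L\big(\gamma(x_j-x_j^n)-f_{nj}\big),\\ \dot g_{nj}&=L\big(\gamma\max_l|f_{nl}|-G_0(x^n)_j/\gamma-g_{nj}\big),\\ \dot x&=A(u-x),\qquad u_j=\gamma\max_n(-g_{nj}).\end{aligned}$$
For frozen $x$, the equilibrium of $(f,g)$ gives exactly $u=G_1(x)$.

The variables $f$ and $g$ are averages of their initial values and their inputs. By Gronwall's inequality, solutions from a bounded set are therefore bounded on $[0,t_0]$ uniformly in $L$, and $x$ is uniformly Lipschitz in time. It follows that $(f,g)$ is within $K(e^{-Lt/2}+1/L)$ of its frozen equilibrium. As $L\to\infty$, the component $x$ converges uniformly to the solution of $\dot x=A(G_1(x)-x)$.

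Let $\mathcal U=\mathcal U_0\times\{\|(f,g)\|\le K\}$, where $K$ strictly exceeds the norms of all frozen equilibria over $\mathcal N$. Choose the net fine, then $L$ large, and then $\sigma>0$ small. By continuous dependence, the time-$t_0$ map of the full ODE sends the compact set $\mathcal U$ into its interior and moves every point by at least $\psi(\pi)/3$.

Start Q-learning in $\mathcal U$ and apply Lemma B.4 with small $\kappa$. With probability at least $1/2$, all $\theta_{k_n}$ remain in $\mathcal U$ and consecutive ones stay a fixed positive distance apart. On this event, the iterates do not converge. ∎
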